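\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal Attack and Defense Ratios for Weakly Monotone Continuous Data Summarization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A summarization module controls what the rest of a learning pipeline sees, so it matters how well it can be attacked and defended. Lian et al.\ model the two tasks as a min-max and a max-min problem over $m$-weakly monotone DR-submodular objectives, and prove the ratio $m(1-1/e)$ for both. For objectives on the unit cube, we characterize the optimal ratio of each problem for every $m<1$. Deterministic algorithms come arbitrarily close to a threshold $\alpha_m$ for the attack and a threshold $\beta_m$ for the defense, and any larger ratio requires exponentially many queries. For all $0<m<1$, the threshold $\alpha_m$ strictly exceeds both $m(1-1/e)+(1-m)/e$ and the optimal non-monotone ratio, so the result is new even for plain maximization. For the defense, $\beta_0=2\sqrt3-3$. For the image summarization objective itself, we give explicit algorithms that reach $0.554$ at $m=1/2$, where the best earlier ratio is $0.5$, and $1-1/e-O((1-m)^2)$ as $m\to1$.
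\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ata} summarization precedes training and retrieval in many AI systems, and information that it discards is lost to every later stage. An adversary who can disturb the similarity scores can therefore damage a pipeline without touching its predictive model. To assess this risk one needs attacks that are provably near the strongest possible, and defenses with a guaranteed worst-case utility.

Lian et al.~\cite{lian} study both tasks for non-negative DR-submodular objectives over down-closed convex sets. Their objectives penalize redundancy and are only $m$-weakly monotone: enlarging a solution retains at least an $m$ fraction of its value. They prove the ratio $m(1-1/e)$ for maximization, for multi-target attack, and for defense against mixed attacks.

Two better ratios are known for maximization. Mualem and Feldman~\cite{mf} obtain
\[
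\mu_m=m(1-1/e)+(1-m)/e .
\]
Chen et al.~\cite{chen} characterize the optimal ratio $\chi\in[0.4641,0.4705]$ for $m=0$. To our knowledge, nothing above $\max\{\chi,\mu_m\}$ was known for $0<m<1$, and the optimal defense ratio was unknown for every $m<1$.

\textbf{Contributions.} We prove the following.
\begin{itemize}
\item The optimal ratio for maximization and for multi-target attack is a constant $\alpha_m$ defined in Sec.~\ref{sec:thr}. For a fixed ratio below $\alpha_m$, our attack on $I$ models uses $O(I\epsilon^{-2})$ gradients, compared with $O(I\epsilon^{-3})$ in~\cite{lian} (Theorem~\ref{thm:attack}).
\item The optimal ratio for the defense is a second constant $\beta_m$, attained by a map that does not depend on the objective (Theorem~\ref{thm:defense}). Without monotonicity it equals $2\sqrt3-3$.
\item We have $\alpha_m\ge\chi+m/500$ and $\alpha_m\ge\beta_m\ge\mu_m+(1-m)^2/1000$. Hence $\alpha_m>\max\{\chi,\mu_m\}$ for all $0<m<1$ (Theorem~\ref{thm:strict}).
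\item For the summarization objective of~\cite{lian}, two closed-form maps give much larger explicit gains in all three problems (Theorem~\ref{thm:sum} and Table~\ref{tab:num}).
\end{itemize}

For $0<m<1$ we have no closed form for the thresholds. The small margins in the third item only certify strict improvement. The general algorithms use a finite table of constants that depends on $m$ and the target ratio. We prove that this table exists but do not compute it. The algorithms in the last item need no table.

\section{Related Work}

\subsection{Maximization and Attack Generation}

For non-monotone objectives over down-closed sets, the ratio rose from $1/e$~\cite{fns} through $0.401$~\cite{bf}, $4/9$~\cite{al} and $2\sqrt3-3$~\cite{ad} to the threshold $\chi$~\cite{chen}, which is at most $0.47044$~\cite{al}. The last three algorithms rest on linear comparison inequalities in the sense of Pedramfar and Aggarwal~\cite{pa}. Mualem and Feldman~\cite{mf} analyze standard algorithms in terms of $m$ and extend the symmetry gap of Vondr\'ak~\cite{von} to this setting. Adibi et al.~\cite{adibi} introduced convex-submodular min-max problems, and Zhang et al.~\cite{zhang} treat them by boosted gradient methods.

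The closest work is~\cite{chen}. From it we take the notion of a balanced test and the plan of the proof: group coordinates by size, scale the small ones jointly, omit an intermediate range, repair the balance, and dualize. We must in addition preserve weak monotonicity at every step and, for the defense, obtain one output point that serves all objectives.

\subsection{Robust Optimization}

For monotone objectives, robust DR-submodular maximization admits the ratio $1-1/e$~\cite{zo}. Aggarwal and Du~\cite{ad} show that $2\sqrt3-3$ is the best coefficient of a comparison inequality with one objective-independent map. We show that such maps are optimal among \emph{all} algorithms for the max-min problem. Our value of $\beta_0$ combines this with their inequality and their examples. Table~\ref{tab:pos} compares the guarantees.

\begin{table}[t]
\centering
\caption{Guarantees for $m$-weakly monotone objectives over down-closed sets.}
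\label{tab:pos}
\begin{tabular}{llll}
\toprule
Ref. & Problem & Ratio & Matching hardness\\
\midrule
\cite{lian} & Maximization, attack, defense & $m(1-1/e)$ & $m=1$\\
\cite{mf} & Maximization & $\mu_m$ & $m=1$\\
\cite{chen} & Maximization & $\chi-\eta$ & $m=0$\\
\midrule
This work & Maximization, attack & $\alpha_m-\eta$ & every $m<1$\\
This work & Defense & $\beta_m-\eta$ & every $m<1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and Structural Facts}

Inequalities, products and scalar functions act on vectors coordinatewise, and $\one_A$ is the indicator of $A$. We fix $m\in[0,1)$ and put $\delta=1-m$. A $C^1$ function is \emph{DR-submodular} if $\nabla F(x)\ge\nabla F(y)$ for $x\le y$. For $C^2$ functions this means that all second partial derivatives are non-positive.

\begin{definition}\label{def:class}
The class $\cF_m$ consists of the non-negative $C^1$ DR-submodular functions on a box that satisfy $F(y)\ge mF(x)$ whenever $x\le y$. Unless stated otherwise, the box is a unit cube.
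\end{definition}

This is the notion of weak monotonicity in~\cite{mf}, and it is the one that Lian et al.\ verify for their model~\cite[Lemma 1]{lian}. Their Definition~2 asks for it only at joins of feasible points; see Remark~\ref{rem:local}. The class $\cF_m$ is closed under sums, averages, and composition with affine maps whose linear part is non-negative.

\begin{lemma}[Proof in Appendix~\ref{app:pre}]\label{lem:basic}
Let $F\in\cF_0$.
\begin{enumerate}
\item[(i)] $F$ is concave on every segment with comparable endpoints.
\item[(ii)] If $a,b\in(0,1]$, $y'\ge ay$ and $\one-y'\ge b(\one-y)$, then $F(y')\ge abF(y)$.
\item[(iii)] For any order of the coordinates, $F(z)\ge F(\zero)+\sum_i z_i\,[F(\one_{\le i})-F(\one_{<i})]$.
\end{enumerate}
\end{lemma}

\subsection{Image Summarization Model}

Given similarities $s_{ij}\in[0,1]$, the objective of~\cite{lian} is $F=R-Q$, where
\begin{equation}\label{eq:model}
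R(x)=\sum_i\mathbb E_{S\sim x}\max_{j\in S}s_{ij},\qquad
Q(x)=\frac{\lambda}{n}\sum_{i\ne j}s_{ij}x_ix_j .
\end{equation}
Here $S$ contains each $j$ independently with probability $x_j$, and an empty maximum is zero. Their redundancy condition is
\begin{equation}\label{eq:red}
Q(\one_S)\le\delta R(\one_S)\quad\text{for all }S,
\end{equation}
and it implies $F\in\cF_m$.

\subsection{The Attack and Defense Problems}

The sets $\cX,\cX_i\subseteq[0,1]^n$ are nonempty, compact, convex and down-closed. The perturbation sets $\cP,\cP_j$ are nonempty, compact and convex. All have diameter at most $D$ and come with projection oracles. As in~\cite{bf,al,ad,chen}, values and gradients may be queried anywhere in the cube.

The attacker minimizes
\[
V_{\rm att}(\bv)=\max_{i\le I}\ \max_{x\in\cX_i}F_i(\bv,x)
\]
over $\bv\in\cP$. Maximizing over mixtures of the targets, as in~\cite{lian}, gives the same value. A point $\bar\bv$ is an $(\alpha,\epsilon)$-solution if $\alpha V_{\rm att}(\bar\bv)\le\min_{\cP}V_{\rm att}+\epsilon$.

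The defender maximizes $V_{\rm def}(x)=\min_\xi G(x,\xi)$ over $\cX$. Here $\xi=(\bw,\bv^1,\dots,\bv^J)$, the vector $\bw$ lies in the simplex, $\bv^j\in\cP_j$, and
\[
G(x,\xi)=\sum_j\bw_jF(x,\bv^j)+\frac{\lambda_v}2\sum_j\|\bv^j\|^2+\frac{\gamma_w}2\|\bw-\one/J\|^2
\]
with $\lambda_v,\gamma_w>0$. A point $\bar x\in\cX$ is a $(\beta,\epsilon)$-solution if $V_{\rm def}(\bar x)\ge\beta\max_{\cX}V_{\rm def}-\epsilon$.

\subsection{Two Thresholds}\label{sec:thr}

\begin{definition}
Let $q\in(\mathbb Q\cap(0,1))^k$ be a vector of \emph{types}. An \emph{$m$-test} for $q$ is a $C^2$ function $H(u,v)$ in $\cF_m$ on $[0,1]^{2k}$ that has $H(\one,\zero)=1$ and is \emph{balanced}:
\[
(1-q_j)\,\partial_{u_j}H(w,w)=q_j\,\partial_{v_j}H(w,w)\quad\text{for all $j$ and $w$.}
\]
We write $\bar H(w)=H(w,w)$ and $\pi=\pi(u,v)=qu+(\one-q)v$.
\end{definition}

A test describes blocks of items in which a fraction $q_j$ belongs to a hidden optimum. The variables $u_j$ and $v_j$ are the selection levels of the hidden items and of the others. Balance says that gradients at $u=v$ do not tell them apart. Define
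\begin{equation}\label{eq:thr}
\alpha_m=\inf_{q,H}\ \max_{\zero\le w\le q}\bar H(w),\qquad
\beta_m=\inf_{q,H_1,\dots,H_r}\ \max_{\zero\le w\le q}\ \min_l\bar H_l(w),
\end{equation}
where the infima run over all $k$, $r$, $q$ and $m$-tests for $q$. Both constants are non-decreasing in $m$, and $\beta_m\le\alpha_m\le1$.

\section{Optimal Attack Generation against Multiple Models}\label{sec:att}

\subsection{Comparison Subroutine}

The following subroutine takes the place of continuous greedy.

\begin{theorem}[Proof in Appendix~\ref{app:cmp}]\label{thm:cmp}
For every $m\in[0,1)$ and $\eta>0$ there are a constant $C$ and two deterministic rules with the following properties. Given $x\in[0,1]^n$ and $F\in\cF_m$ with $\|\nabla F\|\le M$, each rule uses at most $C$ gradients and $Cn$ values. It returns $y$ and $g$ with $\zero\le y\le x$, $\|g\|\le CM$ and
\begin{equation}\label{eq:cmp}
\sigma F(o)\le F(y)+\ip g{o-x}\qquad\text{for all }o\in[0,1]^n .
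\end{equation}
\begin{enumerate}
\item[(a)] The first rule has $\sigma=\alpha_m-\eta$.
\item[(b)] The second has $\sigma=\beta_m-\eta$, and its point $y=h(x)$ does not depend on $F$.
\end{enumerate}
\end{theorem}

\subsection{Single-Loop Attack Algorithm}

Algorithm~\ref{alg:att} keeps one state per target and updates the states together with the perturbation.

\begin{algorithm}[t]
\caption{Single-Loop Multi-Target Attack}\label{alg:att}
\begin{algorithmic}[1]
\STATE Choose $\bv_1\in\cP$ and set $x^i_1=\zero$ for all $i$
\FOR{$k=1,\dots,K$}
\STATE For each $i$, apply rule (a) to $F_i(\bv_k,\cdot)$ at $x_k^i$ to get $y_k^i,g_k^i$
\STATE Choose $i_k$ maximizing $F_i(\bv_k,y_k^i)$
\STATE $\bv_{k+1}={\rm proj}_{\cP}\bigl(\bv_k-\frac{D}{M\sqrt K}\nabla_{\bv}F_{i_k}(\bv_k,y_k^{i_k})\bigr)$
\STATE $x^i_{k+1}={\rm proj}_{\cX_i}\bigl(x^i_k+\frac{D}{CM\sqrt K}g_k^i\bigr)$ for all $i$
\ENDFOR
\STATE Return $\bar\bv=\frac1K\sum_{k=1}^K\bv_k$
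\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as:att}
Each $F_i$ is convex in $\bv$, and $F_i(\bv,\cdot)\in\cF_m$ for $\bv\in\cP$. Its gradients in $x$ and its supplied (sub)gradients in $\bv$ have norm at most $M$.
\end{assumption}

\subsection{Guarantee and Oracle Complexity}

\begin{theorem}[Proof in Appendix~\ref{app:main}]\label{thm:attack}
Let $m\in[0,1)$ and $0<\eta<\alpha_m$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:att}, Algorithm~\ref{alg:att} returns an $(\alpha_m-\eta,\epsilon)$-solution whenever $K\ge(C+1)^2M^2D^2/\epsilon^2$.
\item[(ii)] For each $\alpha>\alpha_m$ there are $\epsilon,c>0$ such that, for arbitrarily large $n$, no randomized algorithm with $e^{cn}$ queries returns an $(\alpha,\epsilon)$-solution in expectation on all instances. This holds with $I=1$ and bounded values, gradients and smoothness constants.
\end{enumerate}
Both parts also hold for maximizing one function $F\in\cF_m$ over $\cX$, with the best point $y_k$ as the output.
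\end{theorem}

\begin{corollary}[Oracle complexity]
For fixed $m,\eta,M,D$, the attack uses $O(I\epsilon^{-2})$ gradients and projections and $O(In\epsilon^{-2})$ function values.
\end{corollary}

\begin{remark}\label{rem:local}
Suppose only that $F(x\vee y)\ge mF(x)$ for $x,y\in\cX$. Our hardness results still apply, but we do not claim the ratio $\alpha_m$. The greedy subroutine of~\cite{lian} then already achieves $1-(2-m)/e>m(1-1/e)$. Indeed, at time $s\in(0,1]$ its iterate $x$ has $x/s\in\cX$. For an optimum $o$, the point $z=o+(x-o)_+/s$ is the join of $o$ and the feasible point $z\wedge(x/s)$. Since $o\vee x=(1-s)o+sz$, we get $F(o\vee x)\ge(1-\delta s)F(o)$. Using this in place of $mF(o)$ in their recursion gives the ratio $\int_0^1e^{s-1}(1-\delta s)\,ds=1-(2-m)/e$, up to discretization error.
\end{remark}

\subsection{Proof Sketch}

Averaging~\eqref{eq:cmp} over the iterations leaves two linear regret terms, both of order $K^{-1/2}$. The main work lies in Theorem~\ref{thm:cmp}. We measure $o-x$ against a bounded number of vectors computed from $F$. If all measurements are small, then $(F,x,o)$ can be turned into an $m$-test, and~\eqref{eq:thr} supplies a good point below $x$. The minimax theorem converts this implication into one linear inequality. For the hardness, we hide a nearly extremal test in a random partition.

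\section{Optimal Defense under Mixed Attacks}\label{sec:def}

\subsection{Robust Ascent Algorithm}

The defender must commit to a point before the worst attack on it is known. Rule (b) allows this, because $h(x)$ does not depend on the objective.

\begin{algorithm}[t]
\caption{Robust Ascent}\label{alg:def}
\begin{algorithmic}[1]
\STATE Set $x_1=\zero$
\FOR{$k=1,\dots,K$}
\STATE Set $y_k=h(x_k)$ and find $\xi_k$ with $G(y_k,\xi_k)\le V_{\rm def}(y_k)+\epsilon/2$
\STATE Apply rule (b) to $G(\cdot,\xi_k)$ at $x_k$ to get $g_k$
\STATE $x_{k+1}={\rm proj}_{\cX}\bigl(x_k+\frac{D}{CM\sqrt K}g_k\bigr)$
\ENDFOR
\STATE Return the point $y_k$ with the largest $G(y_k,\xi_k)$
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as:def}
For $\bv\in\bigcup_j\cP_j$, the function $F(\cdot,\bv)$ lies in $\cF_m$, and its values and gradient norms are at most $M$. As in~\cite{lian}, $G$ is uniformly smooth and strongly convex in $(\bv^1,\dots,\bv^J)$ for fixed $x$ and $\bw$.
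\end{assumption}

The second sentence is needed only to implement line 3.

\subsection{Guarantee and Oracle Complexity}

\begin{theorem}[Proof in Appendix~\ref{app:main}]\label{thm:defense}
Let $m\in[0,1)$ and $0<\eta<\beta_m$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:def}, Algorithm~\ref{alg:def} returns a $(\beta_m-\eta,\epsilon)$-solution whenever $K\ge4C^2M^2D^2/\epsilon^2$.
\item[(ii)] For each $\beta>\beta_m$ there are $\epsilon,c>0$ and $J$ such that, for arbitrarily large $n$, no randomized algorithm with $e^{cn}$ queries returns a $(\beta,\epsilon)$-solution in expectation on all instances. The constants in Assumption~\ref{as:def} can be taken independent of $n$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Oracle complexity]\label{cor:def}
For fixed $m$, $\eta$ and regularity constants, the defense uses $O(J^2\epsilon^{-3}\log(J/\epsilon)+Jn\epsilon^{-2})$ value, gradient and projection calls.
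\end{corollary}

This is more than the number of calls stated in~\cite{lian}. The gain here is in the ratio.

\subsection{Proof Sketch}

A robust optimum has a high value under every $\xi_k$. So~\eqref{eq:cmp} and the regret bound force some $y_k$ to do well against its own worst attack. Conversely, several tests can share one hidden partition. An algorithm that cannot find the partition must then choose a single vector $w$ for all of them, which is the optimization defining $\beta_m$.

\section{Evaluation of the Ratios}\label{sec:eval}

\subsection{General Objectives}

\begin{theorem}[Proof in Appendix~\ref{app:eval}]\label{thm:strict}
For $m\in[0,1)$:
\begin{enumerate}
\item[(i)] $\alpha_0=\chi$ and $\beta_0=2\sqrt3-3$;
\item[(ii)] $\beta_m\ge\mu_m+(1-m)^2/1000$;
\item[(iii)] $\alpha_m\ge\chi+m/500$.
\end{enumerate}
\end{theorem}

The usual analysis of $\mu_m$ applies weak monotonicity only above the optimum. Parts (ii) and (iii) also use it at other points of the cube.

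\subsection{The Summarization Objective}

For~\eqref{eq:model} we use a concave relaxation followed by a coordinatewise map. Such relaxations are classical for coverage~\cite{as}, and Du~\cite{du} combines them with downward maps for polynomial objectives. Our additional step charges the rounding error of $Q$ to $R$ through~\eqref{eq:red}.

\begin{theorem}[Proof in Appendix~\ref{app:eval}]\label{thm:sum}
Let $F=R-Q$ satisfy~\eqref{eq:red}. There is an explicit concave piecewise-linear function $F^+\ge F$ such that $F(h(x))\ge\kappa F^+(x)$ for all $x$ in each of the following cases:
\begin{enumerate}
\item[(i)] $m\ge1/4$, $\ h(x)=1-e^{-x}$, and $\kappa=1-1/e-(1-e^{-1/2})^2(1-m)$;
\item[(ii)] $m\ge1/2$, $\ h(x)=\min\{x,1-1/e\}$, and $\kappa=1-1/e-0.55(1-m)^2/m$.
\end{enumerate}
Thus~\eqref{eq:cmp} holds with $\sigma=\kappa$, $y=h(x)$ and $g$ equal to $\kappa$ times a supergradient of $F^+$ at $x$. If~\eqref{eq:red} holds under all admissible perturbations, both algorithms attain the ratio $\kappa$ with this rule in polynomially many iterations.
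\end{theorem}

\begin{table}[t]
\centering
\caption{Proved ratios for the objective~\eqref{eq:model}, truncated to three decimals.}
\label{tab:num}
\begin{tabular}{lcccc}
\toprule
$m$ & $0.25$ & $0.5$ & $0.75$ & $0.9$\\
\midrule
$m(1-1/e)$~\cite{lian} & $0.158$ & $0.316$ & $0.474$ & $0.568$\\
$\max\{\chi,\mu_m\}$~\cite{mf,chen} & $<0.471$ & $0.500$ & $0.566$ & $0.605$\\
Theorem~\ref{thm:sum} & $0.516$ & $0.554$ & $0.593$ & $0.626$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We characterized the best attack and defense ratios that polynomially many queries can achieve at every level of weak monotonicity below one, and showed that they exceed the earlier guarantees for these problems. For the image summarization objective, simple explicit maps give sizable gains. It remains open to evaluate $\alpha_m$ and $\beta_m$ in closed form for $0<m<1$, and to find the thresholds when weak monotonicity holds only at joins of feasible points.

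\appendices

\section{Proofs for Sec.~\ref{sec:pre}}\label{app:pre}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
These facts are standard. Part (i) holds because the derivative along a non-negative direction is non-increasing.

For (ii), let $z=y\wedge y'$. The hypotheses give $z=ay+(1-a)r$ with $\zero\le r\le y$, and $y'=bz+(1-b)r'$ with $z\le r'\le\one$. Apply (i) twice and use $F\ge0$.

For (iii), raise the coordinates from $\zero$ to $z$ in order. Step $i$ gains at least $F(\one_{<i}+z_ie_i)-F(\one_{<i})$, which by (i) is at least the $i$th summand.
\end{proof}

\section{Proof of Theorem~\ref{thm:cmp}}\label{app:cmp}

Put $\alpha=\alpha_m$ in case (a) and $\alpha=\beta_m$ in case (b). Fix a rational $\eta\in(0,1/20)$. We prove~\eqref{eq:cmp} with $\sigma=\alpha-11\eta$, which suffices.

\subsection{Candidates and Probes}

Finitely many tests, each with pairwise distinct types, can be viewed as tests for the union of their types. By~\eqref{eq:thr} and compactness of $\prod_{q\in\mathbb Q\cap(0,1)}[0,q]$, there is therefore one scalar function $w^*$, with $0\le w^*(q)\le q$, such that $\bar H(w^*(q))\ge\beta_m$ for every $m$-test with distinct types.

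Let $q_j=(1-\eta)^j$ for $j\ge1$, and fix $k$. For $w_j\in[0,q_j]$, let $\hat w_j$ be the least multiple of $\eta q_j/2$ with
\begin{equation}\label{eq:round}
(1-\eta)w_j+\eta q_j/2\le\hat w_j\le(1-\eta)w_j+\eta q_j .
\end{equation}
In case (a), let $\mathcal W$ be the finite set of all vectors $\hat w=(\hat w_1,\dots,\hat w_k)$. In case (b), it contains only the rounding of $(w^*(q_j))_{j\le k}$.

Put $\gamma=\eta^2q_k/4$ and $c=1-3\gamma$. Fix a smooth probability density $\psi$ on $\mathbb R^{k+1}$ supported in $[\gamma,2\gamma]^{k+1}$, and let
\[
C_0=\gamma^{-3}+1,\qquad C_1=C_0\max_j\|\partial_j\psi\|_{L^1},\qquad C_2=\frac{C_1+1}{\min\{q_k,\eta\}} .
\]
Choose $T$ so that
\begin{equation}\label{eq:T}
(T-1)\eta/2\ge C_0+3+kC_2,\qquad \delta(\eta T-1)\ge kC_2 .
\end{equation}
A number $\theta\in(0,\gamma/(T+3)]$ and an integer $\nu$ will be chosen later.

Call $x$ \emph{separated} if all its coordinates lie in $[0,\theta]\cup\{q_1,\dots,q_k\}$. For such $x$, let $B_j=\{i:x_i=q_j\}$ for $1\le j\le k$, and let $B_0$ contain the remaining coordinates. Write $x^0=x\one_{B_0}$ and $o^j=o\one_{B_j}$. For $p\in[0,T+3]\times[0,1]^k$ put
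\[
y(p)=p_0x^0+\sum_{j\ge1}p_j\one_{B_j},\qquad \Gamma(p)=F(y(p)).
\]
The \emph{candidates} are the points $y(1,\hat w)\le x$ with $\hat w\in\mathcal W$. Let $U$ be their largest value.

Let $P=[\gamma,T+2]\times[\gamma,1-\gamma]^k$, with lowest corner $p^-$ and highest corner $p^+$. Divide each side of $P$ into $\nu$ equal parts. The \emph{probes} are the following vectors:
\begin{itemize}
\item $\one_{B_j}\nabla F(y(p))$, for each grid point $p$ and $0\le j\le k$;
\item the vector $a^*$, supported on $B_0$, of the increments in Lemma~\ref{lem:basic}(iii) for the function $z\mapsto F(y(p^+)+cz)$ on $[0,1]^{B_0}$, in order of decreasing $x_i$ with ties broken by index.
\end{itemize}
Let $\iota$ be the largest value of $|\ip a{o-x}|$ over all probes $a$.

\subsection{The Key Lemma}

\begin{lemma}\label{lem:key}
There are $\theta,\nu,\Lambda$, depending only on $m,\eta,k$, such that
\[
(1-8\eta)\,\alpha F(o)\le U+\Lambda\iota
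\]
for all $n$, all $F\in\cF_m$, all $o\in[0,1]^n$ and all separated $x$.
\end{lemma}

\begin{proof}
In this proof $C$ denotes constants that depend only on $m,\eta,k$, and not on $\theta$ or $\nu$. We may assume that $F$ is $C^\infty$. Indeed, averaging $F(s+(1-\epsilon)y)$ against a smooth density of $s\in[0,\epsilon]^n$ approximates $F$ in $C^1$ within $\cF_m$.

\emph{Step 1: Preliminary bounds.}
Apply Lemma~\ref{lem:basic}(ii) to $\Gamma$, after rescaling its box, with a point $(1,\hat w)$ in the role of $y'$. This gives $\Gamma\le\gamma^{-2}U$ on $[0,2]\times[0,1]^k$ and $\Gamma\le CU$ everywhere. Concavity in each coordinate then gives $\partial_0\Gamma(p^-)\le\gamma^{-3}U$, and $|\partial_j\Gamma|\le CU$ on $P$. Define
\[
A_j(p)=\ip{\nabla F(y(p))}{o^j},\qquad E_j(p)=\ip{\one_{B_j}\nabla F(y(p))}{o-x}.
\]
Then $E_0=A_0-\partial_0\Gamma$ and $E_j=A_j-q_j\partial_j\Gamma$ for $j\ge1$. Hence $|A_j|\le C(U+\iota)$ at $p^\pm$, and therefore on $P$, since $A_j$ is non-increasing. By Lemma~\ref{lem:basic},
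\[
c^2F(o)\le F(y(p^-)+co)\le\Gamma(p^-)+c\sum_jA_j(p^-)\le C(U+\iota).
\]
So for any constant $\iota_0\in(0,1)$, a large $\Lambda$ settles the case $\iota\ge\iota_0U$. From now on we assume $U=1$ and $\iota\le\iota_0$.

The cells of the grid split into at most $(k+1)\nu^k$ chains in which the top corner of each cell is the bottom corner of the next. Along a chain, the oscillations of the monotone functions $A_j$ and $\partial_j\Gamma$ telescope. Since $|E_j|\le\iota_0$ at grid points,
\begin{equation}\label{eq:L1}
\int_P|E_j|\le C(\iota_0+1/\nu).
\end{equation}
Put $\zeta=C(\iota_0+1/\nu+\theta)$, with $C$ large enough for the estimates below. We will make $\zeta$ small by the choice of $\iota_0,\nu,\theta$; in particular $\zeta\le1$.

\emph{Step 2: Lifting.}
For $u_0\in[0,1]$, $t\in[0,T+1]$ and $Y=(u,v)\in[0,1]^{2k}$, let
\[
y'=y(s)+c\Bigl[tx^0+\sum_{j\ge1}\bigl(u_jo^j+v_j(\one_{B_j}-o^j)\bigr)\Bigr],\qquad
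\Phi(u_0,t,Y)=\mathbb E_{s\sim\psi}F(y'+cu_0o^0).
\]
Then $y(p^-)\le y'\le y(p^+)$, all arguments lie in the cube, and $\Phi\in\cF_m$.

The increment $d(u_0)=F(y'+cu_0o^0)-F(y')$ is at most $cu_0A_0(p^-)\le C_0u_0$. Summation by parts and $F\ge0$ give $\ip{a^*}x\ge-\theta\Gamma(p^+)$. So by DR-submodularity and Lemma~\ref{lem:basic}(iii),
\begin{equation}\label{eq:dlow}
d(1)\ge\ip{a^*}o\ge-\theta\Gamma(p^+)-\iota_0\ge-\zeta/2 .
\end{equation}
Let $y^*=y(p^+)+co^0$, so that $F(y^*)\le C$. The point $y^*+(\gamma/\theta)x^0$ lies in the cube and has non-negative value. Hence $\ip{\nabla F(y^*)}{x^0}\ge-\theta F(y^*)/\gamma$, and
\begin{equation}\label{eq:tlow}
\partial_t\Phi\ge c\ip{\nabla F(y^*)}{x^0}\ge-\zeta .
\end{equation}

The derivatives of $\Phi(1,T,Y)-\Phi(0,T,Y)$ in $u_j$ and in $v_j$ are both non-positive. Their sum is $c\,\mathbb E\,\partial_{s_j}d(1)=-c\int d(1)\,\partial_j\psi$, which is at least $-C_1$ because $|d(1)|\le C_0$. Thus, for every coordinate $z$ of $Y$ and every $t\le T$,
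\begin{equation}\label{eq:Ylow}
\partial_z\Phi(u_0,t,Y)\ge\partial_z\Phi(1,T,Y)\ge\partial_z\Phi(0,T,Y)-C_1 .
\end{equation}

Finally let $D_0=\partial_{u_0}-\partial_t$ and $D_j=(1-q_j)\partial_{u_j}-q_j\partial_{v_j}$. The chain rule gives
\begin{equation}\label{eq:imb}
D_j\Phi(0,t,w,w)=c\int_PE_j(p)\,\psi\bigl(p-c(t,w)\bigr)\,dp\qquad(0\le j\le k).
\end{equation}
By~\eqref{eq:L1}, these functions of $(t,w)$ have $C^2$ norm at most $C(\iota_0+1/\nu)$.

\emph{Step 3: Near-monotonicity in $u_0$.}
Let $b_0=\eta/(4C_0)$. For $b\in(b_0/2,b_0)$, replace $\Phi$ on $u_0\in[b,1]$ by its linear interpolant in $u_0$. Average the results against a smooth compactly supported density of $b$, and call the average $\hat\Phi$.

This function is smooth and concave in $u_0$. It equals $\Phi$ for $u_0\le b_0/2$ and for $u_0=1$. Moreover, $\hat\Phi(u_0,\cdot)$ is a mixture of the functions $\Phi(u',\cdot)$, with $u'$ stochastically increasing in $u_0$. Hence $\hat\Phi\in\cF_m$, and \eqref{eq:tlow} and \eqref{eq:Ylow} hold for $\hat\Phi$. The smallest slope of each interpolant is its last one, so~\eqref{eq:dlow} gives
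\[
-\zeta-\eta/2\le\partial_{u_0}\hat\Phi\le C_0 .
\]

\emph{Step 4: Exact balance.}
Let $N$ be a large integer, which may depend on $F,x,o$. Put
\[
\tau=\frac{N(u_0+t)}{N+1},\qquad r_0=\frac{Nu_0-t}{N+1},\qquad r_j=u_j-v_j .
\]
Each $D_j$ annihilates $\tau$, $\pi$ and $r_l$ for $l\ne j$, while $D_jr_j=1$. Call the set where all $r_j$ vanish the diagonal. On it $\tau=t$. For $t\le T$ define
\[
E=\sum_{j=0}^kr_j\cdot(D_j\hat\Phi)(\tau/N,\tau,\pi,\pi).
\]
Then $D_j(\hat\Phi-E)=0$ on the diagonal for all $j$. As $N\to\infty$, the second factors, as functions of $(\tau,\pi)$, converge in $C^2$ to~\eqref{eq:imb}. So for large $N$, the function $E$ and its partial derivatives of order at most two are bounded by $\zeta$.

Let $W=C(2-e^{-\tau-\sum_j\pi_j})$, with $C$ so large that $W\ge1$, all first partial derivatives are at least $2$, and all second partial derivatives are at most $-1$. Then $S=\zeta W-E$ is non-negative and DR-submodular, and its first partial derivatives are at least $\zeta$. Now fix $\iota_0,\nu,\theta$ so that $S$ and these derivatives are at most $\eta$. This choice depends only on $m,\eta,k$. The function
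\[
f=\hat\Phi+S+\eta\tau
\]
lies in $\cF_m$, has $D_jf=0$ on the diagonal, and satisfies $0\le\partial_{u_0}f\le C_0+1$ and $\partial_tf\ge\eta/2$.

\emph{Step 5: Extension to a test.}
We extend the range of $t$ from $[0,T]$ to $[0,N]$ by capping $f$ with
\[
f_*(Y)=f(T/N,T,Y)-1-C_2\sum_j\pi_j .
\]
This is the sum of $(\hat\Phi+S)(T/N,T,Y)$ and $\eta T-1-C_2\sum_j\pi_j$. Both lie in $\cF_m$, the second by~\eqref{eq:T}. Also $D_jf_*=0$ whenever $u=v$.

The difference $f-f_*$ is non-decreasing in $u_0$ and $t$. By~\eqref{eq:Ylow} and the choice of $C_2$, it is non-decreasing in $Y$ as well. At $t=T$ it is at least $1/2$ for large $N$. For $t\le1$ it is at most
\[
(C_0+1)-(T-1)\eta/2+1+kC_2\le-1 .
\]

Let $\omega$ be the convolution of $\min\{\cdot,0\}$ with a smooth even density supported in $[-\delta\eta,\delta\eta]$. Define
\[
H=\eta+f_*+\omega(f-f_*)\quad(t\le T),\qquad H=\eta+f_*\quad(T\le t\le N).
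\]
The two formulas agree near $t=T$, so $H$ is smooth. For $t\le T$,
\[
\nabla^2H=\omega'\,\nabla^2f+(1-\omega')\nabla^2f_*+\omega''\,\nabla(f-f_*)\nabla(f-f_*)^{\top},
\]
which is entrywise non-positive. Clearly $D_jH=0$ on the diagonal.

To check weak monotonicity, let $H_*=\min\{f,f_*\}$ for $t\le T$ and $H_*=f_*$ otherwise. For $z\le z'$ we have $H_*(z')\ge mH_*(z)\ge0$, whichever branch is active at $z'$. Since $H_*+m\eta\le H\le H_*+\eta$, it follows that $H(z')\ge mH(z)$ and $H\ge0$.

Now substitute $t=Nv_0$ and give the pair $(u_0,v_0)$ the type $1/(N+1)<q_k$. Its balance condition is $D_0H=0$. So $H$ is a positive multiple of an $m$-test with distinct types.

\emph{Step 6: Evaluation.}
At $(\one,\zero)$ we have $t=0$, so
\[
H(\one,\zero)\ge\mathbb E\,F(y(s)+co)\ge(1-\eta)^2F(o).
\]
By~\eqref{eq:thr} there is a diagonal point with $t\le1$ and $u=v=w\le q$ at which $H\ge\alpha H(\one,\zero)$. In case (b) we may take $w_j=w^*(q_j)$. For large $N$, the value of $H$ there is at most
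\[
\Phi(0,t,w,w)+4\eta=\mathbb E\,\Gamma(s+c(t,w))+4\eta .
\]
We have $s_0+ct\le1$, $\theta\le\eta$ and $s_j+cw_j\in[w_j-3\gamma,w_j+2\gamma]$. By~\eqref{eq:round}, Lemma~\ref{lem:basic}(ii) applies with $a=b=1-\eta$ to the points $y(s+c(t,w))$ and $y(1,\hat w)$. It gives $\Gamma(s+c(t,w))\le(1-\eta)^{-2}$. Therefore $\alpha(1-\eta)^2F(o)\le(1-\eta)^{-2}+4\eta$, which implies $(1-8\eta)\alpha F(o)\le1=U$.
\end{proof}

\subsection{Completion of the Proof}

To each triple $(F,x,o)$ with $x$ separated, associate the vector consisting of $F(o)$, the candidate values and the numbers $\ip a{o-x}$. Its length does not depend on $n$. These vectors form a convex cone, since we can scale $F$ and add objectives on disjoint sets of variables.

Consider pairs $(\rho,\lambda)$, where $\rho$ is a distribution on $\mathcal W$ and $\|\lambda\|_1\le\Lambda$. They form a compact convex set. By Lemma~\ref{lem:key}, each vector of the cone satisfies
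\begin{equation}\label{eq:sep}
(1-8\eta)\alpha F(o)\le\sum_{\hat w}\rho_{\hat w}F(y(1,\hat w))+\Bigl\langle\sum_a\lambda_aa,\ o-x\Bigr\rangle
\end{equation}
for some pair. By the minimax theorem, any finite set of these vectors has a common pair. By compactness, one pair serves all of them.

It remains to handle an arbitrary $x$. Let $r_*=\lceil1/\eta\rceil$. Choose $k_1<\dots<k_{r_*+1}$ so that $q_{k_1}\le\eta$ and $q_{k_{r+1}}$ is at most the value of $\theta$ for $k=k_r$. For each $r\le r_*$, modify $x$ as follows:
\begin{itemize}
\item round each coordinate that is at least $q_{k_r}$ down to the nearest $q_j$;
\item set the coordinates in the window $[q_{k_{r+1}},q_{k_r})$ to zero;
\item keep the other coordinates.
\end{itemize}
The result is a separated point $d^rx$, where $d^r$ is zero on the window and lies in $[1-\eta,1]$ elsewhere. Apply~\eqref{eq:sep} to $d^rx$ and $d^ro$. Its last term is linear in $o-x$.

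Let $o^{-r}$ be $o$ with the coordinates of window $r$ set to zero. Lemma~\ref{lem:basic}(ii) gives $F(d^ro)\ge(1-\eta)F(o^{-r})$. The windows are disjoint, so DR-submodularity gives $\sum_r[F(o)-F(o^{-r})]\le F(o)$. Averaging over $r$ and taking the best candidate proves (a), with coefficient $(1-8\eta)(1-\eta)^2\alpha$.

In case (b) there is one candidate for each $r$, and all of them agree on the coordinates with $x_i\ge q_{k_1}$. Let $h(x)$ take these common values there and equal $x_i\le\eta$ elsewhere. By Lemma~\ref{lem:basic}(ii), $F(h(x))$ is at least $1-\eta$ times each candidate value. Multiplying the averaged inequality by $1-\eta$ proves (b).

The numbers of candidates and probes depend only on $m$ and $\eta$. Each probe $a^*$ costs at most $n+1$ values and has $|a_i^*|\le\max\{|\partial_iF(\zero)|,|\partial_iF(\one)|\}$. So every probe has norm at most $2M$, and the stated bounds follow. \qed

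\section{Proofs of Theorems~\ref{thm:attack} and~\ref{thm:defense}}\label{app:main}

\subsection{The Algorithms}

We use the regret bound for projected gradient steps~\cite{zink}. If $\|g_k\|\le B$ and the step size is $D/(B\sqrt K)$, then $\sum_{k\le K}\ip{g_k}{o-x_k}\le BD\sqrt K$ for every feasible $o$.

\begin{proof}[Proof of Theorem~\ref{thm:attack}(i)]
Let $\bv^*$ minimize $V_{\rm att}$. For every $i$ and $o\in\cX_i$, convexity, inequality~\eqref{eq:cmp} and two applications of the regret bound give
\begin{align*}
(\alpha_m-\eta)F_i(\bar\bv,o)
&\le\frac1K\sum_kF_{i_k}(\bv_k,y_k^{i_k})+\frac{CMD}{\sqrt K}\\
&\le\frac1K\sum_kF_{i_k}(\bv^*,y_k^{i_k})+\frac{(C+1)MD}{\sqrt K}
\le V_{\rm att}(\bv^*)+\epsilon .
\end{align*}
The last step uses that each $y_k^i\le x_k^i$ is feasible. The first line also proves the claim for a single function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:defense}(i) and Corollary~\ref{cor:def}]
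Each $G(\cdot,\xi)$ lies in $\cF_m$. For an optimum $o$, Theorem~\ref{thm:cmp}(b) gives
\[
(\beta_m-\eta)V_{\rm def}(o)\le\frac{\beta_m-\eta}K\sum_kG(o,\xi_k)\le\max_kG(y_k,\xi_k)+\frac{CMD}{\sqrt K}.
\]
By line 3, the right side exceeds the value $V_{\rm def}$ of the output by at most $\epsilon$.

Line 3 needs care, because $G$ need not be jointly convex in $\xi$. Restrict the weights to multiples of $1/B$, where $B=\lceil4J(M+\gamma_w)/\epsilon\rceil$. This raises the minimum by at most $\epsilon/4$. The objective is a sum over $j$ of terms that depend only on $(\bw_j,\bv^j)$. For each $j$ and each possible weight, minimize over $\bv^j$ to accuracy $\epsilon/(4J)$ with $O(\log(J/\epsilon))$ projected gradient steps. Dynamic programming then finds the best weights with sum one. This takes $O(J^2\epsilon^{-1}\log(J/\epsilon))$ calls per iteration.
\end{proof}

\subsection{Hardness}

We follow the hidden-partition method of~\cite{von,al,chen}, with a smoothing step that stays in $\cF_m$.

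\begin{lemma}\label{lem:hide}
For every $m$-test $H$ and $\zeta>0$ there is a $C^2$ function $\tilde H\in\cF_m$ with $H\le\tilde H\le H+\zeta$ that depends only on $\pi$ in a neighborhood of $\{u=v\}$.
\end{lemma}

\begin{proof}
Let $E=H-\bar H(\pi)$ and $r=\|u-v\|$. By balance, $E$ and $\nabla E$ vanish at $r=0$. So $E=O(r^2)$ and $\nabla E=O(r)$. Take a smooth $\varphi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$, and put $\lambda=\varphi(A^{-1}\ln r)$ for large $A$. Then $\nabla\lambda=O(1/(Ar))$ and $\nabla^2\lambda=O(1/(Ar^2))$.

Consequently, the Hessian of $\bar H(\pi)+\lambda E$ is a convex combination of those of $\bar H(\pi)$ and $H$, plus $O(1/A)$. Also $(\lambda-1)E$ has $C^1$ norm $O(e^{-A})$. For a large constant $C$ independent of $A$, let
\[
\tilde H=H+(\lambda-1)E+\frac CA\bigl(2-e^{-\sum_j\pi_j}\bigr).
\]
Then $\tilde H$ is DR-submodular, and $\tilde H-H$ is non-negative, non-decreasing and $O(1/A)$. This proves the lemma.
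\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:attack}(ii) and~\ref{thm:defense}(ii)]
Choose tests $H_1,\dots,H_J$ that attain $\beta_m$ within $\zeta$, and apply Lemma~\ref{lem:hide} to each. Take $k$ blocks of $n/k$ coordinates, with every $q_jn/k$ an integer. Let $\cX$ require the mean of block $j$ to be at most $q_j$. Mark a uniformly random $q_j$ fraction of block $j$, and let $u_j(x)$ and $v_j(x)$ be the means over its marked and unmarked coordinates. Then $\pi_j$ is the block mean. Put
\[
f_l(x)=\tilde H_l(u(x),v(x)),\qquad f_l^0(x)=\tilde H_l(\pi,\pi).
\]
These functions lie in $\cF_m$, and their values, gradients and Hessians are bounded independently of $n$. The indicator of the marks is feasible and has $f_l\ge1$ for all $l$. In contrast, $\min_lf_l^0\le\beta_m+2\zeta$ on $\cX$.

By Hoeffding's inequality for sampling without replacement~\cite{hoef}, there is $c>0$ such that, for large $n$ and any fixed $x$, every $f_l$ agrees with $f_l^0$ near $x$ with probability at least $1-e^{-2cn}$. A run on the functions $f_l^0$ is independent of the marks. By a union bound over its queries and its output, with probability $1-o(1)$ the run on the functions $f_l$ is identical and ends with $\min_lf_l\le\beta_m+2\zeta$.

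For the defense, take $\cP_j=\{e_j\}$ and $F(x,\bv)=\sum_l\bv_lf_l(x)$, with $J\lambda_v+\gamma_w\le\zeta$. Then $0\le V_{\rm def}-\min_lf_l\le\zeta$, and a small $\zeta$ proves Theorem~\ref{thm:defense}(ii). A single test that attains $\alpha_m$ within $\zeta$ proves the claim for maximization.

For the attack, let $f,f^0$ come from this single test. Let $\cP$ be the simplex in $\mathbb R^b$, choose $l\le b$ uniformly, and put
\[
F(\bv,x)=\bv_lf^0(x)+(1-\bv_l)f(x).
\]
Then $\min V_{\rm att}\le\alpha_m+2\zeta$ and $V_{\rm att}(\bv)\ge1-\bv_l$. With probability $1-o(1)$, all answers are those of the instance $(\bv,x)\mapsto f^0(x)$, which does not depend on $l$. So $\mathbb E\,V_{\rm att}(\bar\bv)\ge1-1/b-o(1)$. Taking $\zeta$ small and $b$ large completes the proof.
\end{proof}

\section{Proofs for Sec.~\ref{sec:eval}}\label{app:eval}

\subsection{Inequalities for Tests}

Balance means that $\nabla_uH=q\nabla\bar H$ and $\nabla_vH=(\one-q)\nabla\bar H$ at $u=v$. By Lemma~\ref{lem:basic}(i),
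\begin{equation}\label{eq:tan}
H(u,w)\le\bar H(w)+\ip{\nabla\bar H(w)}{q(u-w)}\qquad(u\ge w).
\end{equation}
We also use a version of the greedy lower bound in~\cite[Lemma 4.3]{ad}. For $l\le p$, $u,v\in[0,1]^k$ and $\pi=\pi(u,v)$,
\begin{equation}\label{eq:lov}
H\bigl(l+u(p-l),\,l+v(p-l)\bigr)\ge\int_0^1\bar H\bigl(l+(p-l)\one_{\pi\ge r}\bigr)\,dr .
\end{equation}
To see this, raise $z$ from $\zero$ to $p-l$ one coordinate at a time, in order of decreasing $\pi_j$. The point $(l+uz,l+vz)$ stays below $(l+z,l+z)$. So while coordinate $j$ moves, $H(l+uz,l+vz)$ changes at a rate at least $\pi_j$ times that of $\bar H(l+z)$. Summation by parts gives~\eqref{eq:lov}.

Along the exponential path $a(t)=\one-e^{-tq}$ of~\cite{fns}, put
\[
\Psi(t)=\bar H(a(t))+\ip{\nabla\bar H(a(t))}{q(\one-a(t))}=e^{-t}\tfrac d{dt}\bigl[e^t\bar H(a(t))\bigr].
\]
Then $a(1)\le q$, and
\begin{equation}\label{eq:path}
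\Psi(t)\ge H(\one,a(t)),\qquad \bar H(a(1))\ge\int_0^1e^{t-1}\Psi(t)\,dt .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:strict}}

\emph{Part (i).}
The constant $\chi$ is defined in~\cite{chen} by the same infimum as $\alpha_0$, taken over a subclass of tests. So $\alpha_0\le\chi$. Their Theorem~1 attains $\chi-\epsilon$ on $\cF_0$ with polynomially many queries, so Theorem~\ref{thm:attack}(ii) gives $\chi\le\alpha_0$.

Aggarwal and Du~\cite[Theorem 4.2 and Sec.~5.1]{ad} prove the comparison inequality of Theorem~\ref{thm:cmp} on $\cF_0$ with $\sigma=2\sqrt3-3$ and an objective-independent point $h(x)\le x$. Each coordinate of their $g$ is an explicit signed mixture of partial derivatives with bounded total weight. So $g$ has a bounded unbiased estimate from at most $n$ gradients. With these estimates, Algorithm~\ref{alg:def} attains $2\sqrt3-3$ in expectation with polynomially many queries. Theorem~\ref{thm:defense}(ii) gives $\beta_0\ge2\sqrt3-3$.

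For the converse, we balance the examples of~\cite[Theorem 3.4]{ad}. Take $q=(\epsilon,1-\epsilon,1/2)$ and the $0$-tests
\[
u_1(1-v_2)+\tfrac{1-\epsilon}{\epsilon}v_1(1-u_2),\qquad
u_3+v_3-2u_3v_3,\qquad
\tfrac{\pi_2}{1-\epsilon}(1-u_3v_3).
\]
At $u=v=w\le q$, their values are at most $1-w_2$, $2w_3(1-w_3)$ and $w_2(1-w_3^2)/(1-\epsilon)$. If the first two exceed $2\sqrt3-3$, then $w_2<4-2\sqrt3$ and $w_3>(\sqrt3-1)/2$. The third is then below $(2\sqrt3-3)/(1-\epsilon)$. Let $\epsilon\to0$.

\emph{Part (ii).}
For $m\le1/3$ this follows from (i), since $\mu_{1/3}<0.457$. Let $m\ge1/3$, so that $\delta\le2/3$ and $m\ge\delta/2$. We show that the single point $a(1)$ has the required value for every $m$-test $H$.

The function $f(v)=H(\one,v)-m$ is non-negative and DR-submodular, with $f(\zero)=\delta$. Lemma~\ref{lem:basic}(ii) gives $f(a(t))\ge\delta e^{-t}$, so
\[
X(t):=\Psi(t)-m-\delta e^{-t}\ge0 .
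\]
If $\bar H(a(t))\ge2/3$ for some $t\le1$, then $\bar H(a(1))\ge\min\{2/3,m+\delta/e\}$, which is enough. So assume $\bar H(a(t))<2/3$ on $[0,1]$. We claim that $X(t)\ge\delta^2/270$ on $[2/3,1]$. By~\eqref{eq:path}, this gives
\[
\bar H(a(1))\ge\mu_m+(1-e^{-1/3})\delta^2/270\ge\mu_m+\delta^2/1000 .
\]

Suppose instead that $X=X(t)<\delta^2/270$ for some $t\in[2/3,1]$. Put
\[
a=a(t),\quad y=1-e^{-t},\quad \epsilon=\delta e^{-t}/10,\quad y'=1-e^{-t(1-\epsilon)},\quad d=\frac{y\,(a-y')_+}{y-y'} .
\]
Then $\zero\le d\le a$, and $d$ is supported on $L=\{j:q_j>1-\epsilon\}$. With $u=(2\cdot\one+a)/3$, we derive incompatible bounds on
\[
\Delta=H(u,a-d)-H(u,a).
\]

\emph{Lower bound.}
Let $v^\circ=(a-y')_+/(1-y')$. Lemma~\ref{lem:basic}(ii) gives $f(a)\ge(1-y')f(v^\circ)$. The vector $d$ is $v^\circ$ scaled by $y(1-y')/(y-y')\ge1$. So by DR-submodularity and concavity,
\[
f(a-d)-f(a)\ge f(\zero)-f(d)\ge\delta y-\frac{y}{y-y'}\bigl[f(a)-\delta(1-y)\bigr].
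\]
Now $X$ is the sum of the bracket and $\Psi(t)-H(\one,a)$, both of which are non-negative. Also $y-y'\ge\epsilon te^{-t}\ge\delta e^{-2}/10$. Hence
\[
H(\one,a-d)-\Psi(t)\ge\delta y-\frac{yX}{y-y'}\ge0.726\,\delta y .
\]
By~\eqref{eq:tan}, $H(u,a)\le\frac23\Psi(t)+\frac13\bar H(a)$. By concavity and~\eqref{eq:lov} on $[\zero,a]$,
\[
H(u,a-d)\ge\tfrac23H(\one,a-d)+\tfrac13H(a,a-d)\ge\tfrac23H(\one,a-d)+\tfrac13(1-\epsilon)\bar H(a).
\]
Since $\epsilon=\delta y/(10(e^t-1))\le0.106\,\delta y$, we obtain $\Delta\ge0.484\,\delta y-2\epsilon/9\ge0.46\,\delta y$.

\emph{Upper bound.}
Put $s=\delta y/12$ and $b=\min\{1,q/s\}$. Then $b\ge a$, and $b=1$ on $L$. Let $B$ be the maximum of $\bar H$ on $[\zero,b]$.

We first bound $B$. Let $\lambda=1-e^{-ts}\ge0.0267\delta$, $z=\min\{1,a/\lambda\}$ and $z'=(a-\lambda)_+/(y-\lambda)$. Then $\zero\le z'\le z$ and $a=(y-\lambda)z'+\lambda z$. Concavity along this chain gives $f(a)\ge\delta(1-y)+\lambda f(z)$. Since $z\ge b$, weak monotonicity gives $f(z)\ge m(B-1)$. So $B\le1+X/(\lambda m)\le1.28$.

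For $Y=(u_L,v_L)$, let $Z(Y)$ and $Z_0(Y)$ be the values of $H$ when the pairs outside $L$ equal $(1,b_j)$ and $(b_j,b_j)$, respectively. The difference $Z-Z_0$ is non-increasing. With $Y'=(u_L,a_L-d_L)$ and $Y''=(u_L,a_L)$,
\[
\Delta\le Z(Y')-Z(Y'')\le\bigl[Z_0(Y')-Z_0(Y'')\bigr]+(Z-Z_0)(\zero)-(Z-Z_0)(\one).
\]
We bound the three terms in turn.
\begin{itemize}
\item Let $p$ equal $u$ on $L$ and $b$ elsewhere. The first term is at most $-\ip{\nabla\bar H(p)}{(\one-q)d}$. We have $(\one-q)d\le0.3\,\delta y\,(\one-p)$. Weak monotonicity and concavity give $\ip{\nabla\bar H(p)}e\ge-\delta B$ for $\zero\le e\le\one-p$. So this term is at most $0.3\,\delta^2yB$.
\item Let $b^0$ be $b$ with its coordinates in $L$ set to zero. By~\eqref{eq:tan}, $(Z-Z_0)(\zero)\le\ip{\nabla\bar H(b^0)}{q(\one-b)}$. This is at most $sB$, because $q(\one-b)\le sb^0$ and $\bar H(b^0-q(\one-b)/s)\ge0$.
\item Only types below $s$ have $b_j<1$. So~\eqref{eq:lov} on $[b,\one]$ gives $H(\one,b)\ge(1-s+sm)\bar H(b)$. Thus $(Z-Z_0)(\one)\ge-\delta sB$.
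\end{itemize}
Altogether $\Delta\le1.28\,\delta y\,[0.3\delta+(1+\delta)/12]<0.44\,\delta y$, a contradiction.

\emph{Part (iii).}
Let $H$ be an $m$-test and $A=\max_{w\le q}\bar H(w)$. Since $\chi\le0.4705$, we may assume $A\le0.475$.

Fix $\theta\in(0,1]$ and set all pairs of type at least $\theta$ to zero. The remaining function is balanced, so~\eqref{eq:path} and Lemma~\ref{lem:basic}(ii) give
\[
A\ge H(\one_{q<\theta},\zero)\int_0^1e^{t-1}(1-\theta t)\,dt\ge(0.632-0.368\,\theta)\,H(\one_{q<\theta},\zero).
\]
By submodularity and non-negativity, $H(\one_{q\ge\theta},\zero)\ge1-H(\one_{q<\theta},\zero)$. Hence
\[
\int_0^1H(\one_{q\ge\theta},\zero)\,d\theta\ge\int_0^1\frac{(0.157-0.368\,\theta)_+}{0.632}\,d\theta\ge0.052 .
\]

The set function $\phi(S)=\min_{S'\supseteq S}\bar H(\one_{S'})$ is non-negative, monotone and submodular. Let $\ell$ be its greedy affine minorant in order of decreasing $q_j$. Its coefficients are non-negative. By~\eqref{eq:lov} on the whole cube, $H\ge\ell(\pi)$. Weak monotonicity gives
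\[
\lambda:=\ell(q)=\int_0^1\phi(\{j:q_j\ge\theta\})\,d\theta\ge0.052\,m .
\]

Add a pair $(u_*,v_*)$ of type $1/2$, and define
\[
H'=H-\ell(\pi)+\tfrac76\,\ell(\pi)(1-u_*v_*)+\lambda(u_*+v_*-2u_*v_*).
\]
This function is non-negative, DR-submodular and balanced, with $H'(\one,\zero)=1+7\lambda/6$. For $w\le q$ we have $0\le\ell(w)\le\lambda$, so
\[
\bar H'(w,z)=\bar H(w)+\tfrac16\ell(w)(1-7z^2)+2\lambda z(1-z)\le A+\lambda\max\{\tfrac12,\tfrac16+\tfrac6{19}\}=A+\lambda/2 .
\]
Therefore $A+\lambda/2\ge\chi(1+7\lambda/6)$. Since $\chi\ge0.4641$, we get $A\ge\chi+0.041\lambda\ge\chi+m/500$. \qed

\subsection{Proof of Theorem~\ref{thm:sum}}

Sorting each row of the similarity matrix gives $R(x)=\sum_A\omega_A\bigl(1-\prod_{j\in A}(1-x_j)\bigr)$, with at most $n^2$ nonempty sets $A$ and weights $\omega_A\ge0$. Write $x(A)=\sum_{j\in A}x_j$, and define
\[
R^+(x)=\sum_A\omega_A\min\{1,x(A)\},\qquad Q^-(x)=\frac\lambda n\sum_{i\ne j}s_{ij}(x_i+x_j-1)_+ .
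\]
Then $R^+\ge R$ and $Q^-\le Q$, so the concave function $F^+=R^+-Q^-$ dominates $F$. For any vector $\varphi\ge\zero$, integrating~\eqref{eq:red} over its level sets gives
\begin{equation}\label{eq:charge}
\frac\lambda n\sum_{i\ne j}s_{ij}\min\{\varphi_i,\varphi_j\}\le\delta\sum_A\omega_A\max_{j\in A}\varphi_j .
\end{equation}

\emph{Case (i).}
Let $\varphi(r)=h(r)h(1-r)$ for $r\le1/2$, and $\varphi(r)=h(1/2)^2$ for $r\ge1/2$. This function is non-decreasing. For $0\le a\le b\le1$,
\[
h(a)h(b)\le\varphi(a)+(a+b-1)_+/4 .
\]
For $a\le1/2$, this holds when $b\le1-a$, and beyond that point the derivative in $b$ is at most $h(b)(1-h(b))\le1/4$. For $a>1/2$, use $h(a)h(b)\le h(\frac{a+b}2)^2$ and $(h^2)'\le1/2$. With~\eqref{eq:charge} we obtain
\[
F(h(x))\ge\sum_A\omega_A\bigl[h(x(A))-\delta\varphi(x(A))\bigr]-Q^-(x)/4 .
\]
As $\kappa>1/4$, it suffices to show $h(r)-\delta\varphi(r)\ge\kappa\min\{1,r\}$. For $0<r\le1/2$,
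\[
\frac{h(r)-\delta\varphi(r)}r=m\frac{1-e^{-r}}r+\delta\frac{e^r-1}{er}\ge m\Bigl(1-\frac r2\Bigr)+\frac\delta e\Bigl(1+\frac r2\Bigr)\ge\kappa .
\]
The last inequality is checked at $r=0$ and $r=1/2$, using $\kappa\le0.633m+0.478\delta$ and $\delta\le3m$. On $[1/2,\infty)$ the function $h-\delta\varphi$ is concave and increasing, and it equals $\kappa$ at $r=1$. This proves (i).

\emph{Case (ii).}
Let $c=1-1/e$, $c'=c-0.55\delta^2$ and $\varphi(a)=\min\{a,1-a\}$. Then
\[
h(a)h(b)\le c\min\{a,b\}=c\,(a+b-1)_++c\min\{\varphi(a),\varphi(b)\}.
\]
Fix $A$, let $a$ be a coordinate of $x$ in $A$ that maximizes $\varphi$, and let $r=x(A)\ge a$. Since $1-h(b)\le e^{-b}$ on $[0,1]$, the contribution of $A$ after the charge~\eqref{eq:charge} is at least $\omega_A$ times
\[
1-(1-h(a))e^{a-r}-c\delta\varphi(a).
\]
We claim that this is at least $c'\min\{1,r\}$. It is concave and increasing in $r$, so we check $r=a$ and $r=1$.
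\begin{itemize}
\item At $r=a$ it is at least $ca$. For $a\le c$ this follows from $1-c\delta\ge c$, and for $a\ge c$ from $\varphi(a)=1-a$.
\item At $r=1$ and $a\le c$, the bound $(1-a)e^a\le1-a^2/2$ shows that it is at least $c+a^2/(2e)-c\delta a\ge c-ec^2\delta^2/2\ge c'$. For $a\in[c,1]$ it is concave in $a$ and equals $c$ at $a=1$.
\end{itemize}
Thus $F(h(x))\ge c'R^+(x)-cQ^-(x)=cF^+(x)-0.55\delta^2R^+(x)$. Finally, $Q^-\le Q\le\delta R\le\delta R^+$ gives $R^+\le F^+/m$, which proves (ii).

In both cases $h(x)\le x$, and for a supergradient $g^+$ of $F^+$ at $x$,
\[
\kappa F(o)\le\kappa F^+(o)\le F(h(x))+\kappa\ip{g^+}{o-x}.
\]
Its coordinates can be taken to be at most $n+2\lambda$ in absolute value. The inequality is preserved under mixtures and under adding non-negative constants, so it applies to $G(\cdot,\xi)$ as well. The algorithmic proofs in Appendix~\ref{app:main} then apply with this bound on $g$. \qed

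\end{document}
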